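\documentclass[a4paper,reqno,10pt]{amsart}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,mathrsfs}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\M}{\mathcal{M}}
\newcommand{\sE}{\mathscr{E}}
\newcommand{\sF}{\mathscr{F}}
\newcommand{\sA}{\mathscr{A}}
\newcommand{\sD}{\mathscr{D}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\SE}{\mathrm{SE}(3)}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\ad}{ad}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}

\title[Open-loop tracking for a submarine of unknown inertia]{Open-loop configuration tracking for an underactuated submarine of unknown inertia and velocity}
\author{Claude}
\date{Autonomous unpublished manuscript}

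\begin{document}

\begin{abstract}
Barbero-Li\~n\'an and Sigalotti proved that a submarine in an ideal fluid, with two torques and one thruster, can track every curve in $\SE$, whatever its diagonal inertia matrix. Their control depends on that matrix, and they choose the initial velocity. We show that a single open-loop control can serve a whole compact set of diagonal inertia matrices, a bounded set of initial velocities and all disturbances with a given bound on their total impulse. This is possible if and only if no matrix in the set has three equal translational masses. Even for a known inertia, uncertainty in the initial velocity forces a control of $L^1$ norm at least of order $\eps^{-5}$ for accuracy $\eps$, and at least of order $\eps^{-7}$ for an axisymmetric vehicle. The exponent $5$ is attained for each known inertia matrix in a nonempty open set.
\end{abstract}

\maketitle

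\section{Introduction}

Averaging and kinematic reduction are used here to make an underactuated vehicle follow a prescribed curve when neither its inertia nor its velocity is known and nothing is measured. The question is natural for a submarine, whose added masses and velocity are usually only estimated.

A mechanical control system has the configuration tracking property if its trajectories approximate every curve on the configuration manifold. Sufficient conditions are given in \cite{BL,BS10,BS15}. A recurring test case is an ellipsoid in an ideal fluid, driven by a thrust along one axis and by torques about the other two. Its study began in \cite{CS}. Barbero-Li\~n\'an and Sigalotti \cite{BS15} settled the remaining axisymmetric case and obtained the tracking property for every diagonal inertia matrix. In these results the control depends on the inertia, and the initial velocity is either known or chosen by the controller.

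Our first goal is to find how much of this information can be given up. Fix a compact set $\Theta$ of diagonal inertia matrices, and a bound on the initial impulse and on the $L^1$ norm of an unknown external force. Theorem~\ref{thm:main} provides one control that keeps all the corresponding trajectories close to the target, provided that no matrix in $\Theta$ has three equal translational masses. This proviso is necessary. The set $\Theta$ may have nonempty interior and may contain axisymmetric vehicles, whose spin no control can change.

Our second goal is the price of this improvement. Even with six actuators and a known inertia, accuracy $\eps$ for a ball of initial velocities requires a control of $L^1$ norm at least $c\eps^{-5}$. In the axisymmetric case of \cite{BS15} it requires at least $c\eps^{-7}$ (Theorem~\ref{thm:lower}). For each known inertia matrix in a nonempty open set, the three original actuators achieve the order $\eps^{-5}$ along every smooth curve (Theorem~\ref{thm:upper}).

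The closest earlier work belongs to ensemble control. The idea of generating functions of an unknown parameter by Lie brackets is due to Li and Khaneja \cite{LK}; see also \cite{BCR}, and \cite{BB} for a kinematic vehicle. Agrachev, Baryshnikov and Sarychev \cite{ABS} treat continua of driftless systems, and the momenta of generic finite families of rigid bodies. Kazandjian, Pozzoli and Sigalotti \cite{KPS} steer all initial states at once for certain known, fully actuated systems, by means of position-dependent potentials. Here the family is a continuum, it has a drift, it is underactuated, and the forces are fixed in the body. We also borrow the saturation method of \cite{JK}, the oscillating controls of \cite{SL}, and the averaging over a finite set of transformations used in spin echoes and dynamical decoupling \cite{Hahn,VKL,VK}.

Section~\ref{S2} describes the model. Section~\ref{S3} defines uniform tracking and gives the obstruction to it. Section~\ref{S4} shows that there is no other obstruction. Section~\ref{S5} contains the lower bounds and the example in which the first of them is attained.

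\section{Notation and preliminaries}\label{S2}

Let $I=[0,\tau]$ with $\tau>0$. We write $e_1,\dots,e_6$ for the canonical basis of $\R^6$ and $E_{mn}$ for the matrix units. The triple $(i,j,k)$ always denotes a cyclic permutation of $(1,2,3)$, and $\bar i=i+3$.

A configuration $g\in\SE$ consists of an attitude $A$ and a position $r$, and is regarded as a $4\times4$ matrix. The Lie algebra $\mathfrak{se}(3)$ is identified with the space $\R^6$ of angular and linear velocities $(\omega,v)$. Thus $e_4,e_5,e_6$ commute, and
\[
[e_i,e_j]=e_k,\qquad [e_i,e_{\bar j}]=e_{\bar k},\qquad [e_i,e_{\bar k}]=-e_{\bar j},\qquad [e_i,e_{\bar i}]=0.
\]
We denote by $\dist$ the left-invariant Riemannian distance for which this basis is orthonormal.

The following fact will be used twice. If $\dot x=x\,b(t)$ is a matrix equation with $x(0)=\Id$, and $B(t)=\int_0^tb$, then
\begin{equation}\label{parts}
x(t)-\Id=x(t)B(t)-\int_0^t x\,b\,B .
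\end{equation}
Hence $\|x-\Id\|_\infty\le C\|B\|_\infty$, where $C$ depends only on $\tau$ and on a bound for $\|b\|_\infty$.

\subsection{Kirchhoff equations}

An \emph{inertia matrix} is a positive matrix $\M=\diag(J_1,J_2,J_3,M_1,M_2,M_3)$. Set
\[
H=\M^{-1}=\diag(a_1,a_2,a_3,b_1,b_2,b_3),\qquad \alpha_i=a_k-a_j,\qquad \beta_i=b_k-b_j .
\]
The impulse $\mu=(\Pi,P)$ and the velocity are related by $(\omega,v)=H\mu$. The equations of motion are
\begin{equation}\label{sub}
\dot g=g\,H\mu,\qquad \dot\mu=K(\mu)+F(t)+d(t),\qquad K(\mu)=(\Pi\times\omega+P\times v,\;P\times\omega).
\end{equation}
Here $d\in L^1(I,\R^6)$ is a disturbance. Unless otherwise stated, the control force is
\[
F=u_1e_1+u_2e_2+u_3e_6,\qquad u\in L^\infty(I,\R^3).
\]
For $d=0$ this is the system of \cite[Section 4.4]{BS15}. In coordinates,
\[
K_i=\alpha_i\Pi_j\Pi_k+\beta_iP_jP_k,\qquad K_{\bar i}=a_kP_j\Pi_k-a_jP_k\Pi_j .
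\]
The field $K$ is divergence free, vanishes on the coordinate axes, and preserves the energy norm $|\mu|_H=(\mu\cdot H\mu)^{1/2}$. In particular, solutions exist on all of $I$. The Jacobian $DK(\mu)$ is linear in $\mu$, and
\begin{equation}\label{quad}
K(\mu+\delta)=K(\mu)+DK(\mu)\delta+K(\delta).
\end{equation}
The matrices $L_m=DK(e_m)$ are
\begin{equation}\label{L}
\begin{aligned}
L_i&=\alpha_jE_{jk}+\alpha_kE_{kj}+a_i(E_{\bar j\bar k}-E_{\bar k\bar j}),\\
L_{\bar i}&=\beta_jE_{j\bar k}+\beta_kE_{k\bar j}+a_jE_{\bar kj}-a_kE_{\bar jk}.
\end{aligned}
\end{equation}

\section{Uniform tracking problem}\label{S3}

Let $\Theta$ be a nonempty compact set of inertia matrices. A \emph{datum of size $R$} is a triple $(\M,\mu_0,d)$ with $\M\in\Theta$ and $|\mu_0|+\|d\|_{L^1}\le R$.

\begin{defn}\label{def:UCTP}
A control $u$ \textbf{tracks $\gamma\colon I\to\SE$ uniformly}, with tolerance $\eps$ and for data of size $R$, if for every such datum the solution of \eqref{sub} with $g(0)=\gamma(0)$ and $\mu(0)=\mu_0$ satisfies
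\[
\dist(g(t),\gamma(t))<\eps\qquad\text{for all } t\in I.
\]
The \textbf{uniform configuration tracking property (UCTP)} holds on $\Theta$ if such a control exists for all $\tau,R,\eps>0$ and every continuous curve $\gamma$.
\end{defn}

\begin{remark}
The disturbance is chosen after the control, so it may resonate with it. Any bounded force depending on time and state is covered, since it can be evaluated along the trajectory. Forces that are unbounded in the velocity, such as linear drag, are not covered.
\end{remark}

\subsection{Previous tracking results}

The configuration tracking property (CTP) of \cite{BS15} concerns one matrix $\M$ and $d=0$, and lets the controller choose $\mu_0$. Its strong version (SCTP) prescribes $\dot g(0)=\dot\gamma(0)$. The SCTP holds if $M_1\ne M_2$ \cite{CS}, and the CTP holds for every $\M$ \cite{BS15}. The case that required the criterion of \cite{BS15} is the axisymmetric one,
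\begin{equation}\label{axi}
J_1=J_2,\qquad M_1=M_2,
\end{equation}
in which $K_3\equiv0$. The UCTP on $\Theta$ implies both properties for each $\M\in\Theta$. None of these results is used in our proofs.

\subsection{An obstruction}

\begin{prop}\label{prop:iso}
Assume that $M_1=M_2=M_3=M$. For every $R>0$, every curve $\gamma$ and every $F\in L^1(I,\R^6)$, some solution of \eqref{sub} with $d=0$, $g(0)=\gamma(0)$ and $|\mu_0|=R$ satisfies $\dist(g(\tau),\gamma(\tau))\ge R\tau/M$.
\end{prop}

\begin{proof}
Since $P\times v=0$, the two solutions with $\mu_0=\pm Re_4$ have the same attitude $A(t)$. For both of them, $M\dot r=AP$ has derivative $A(F_4,F_5,F_6)^\top$. Their positions at time $\tau$ are therefore at distance $2R\tau/M$.
\end{proof}

\section{A characterization of uniform tracking}\label{S4}

We now show that Proposition~\ref{prop:iso} is the only obstruction. Small and fast manoeuvres act linearly on the unknown impulse. Section~\ref{S41} turns these actions into new inputs, Section~\ref{S42} determines enough of them, and Section~\ref{S43} uses them to average out the unknown velocity. The set $\Theta$, the interval $I$, the size $R$ of the data and the initial configuration are fixed throughout.

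\subsection{Extended inputs and kinematic reduction}\label{S41}

Let $\mathfrak a$ be the space of triples $(\eta,N,\zeta)\in\mathfrak{se}(3)\times\mathfrak{gl}_6(\R)\times\R^6$, seen as the vector fields $(g,\mu)\mapsto(g\eta,N\mu+\zeta)$. Their Lie bracket is
\begin{equation}\label{br}
[(\eta,N,\zeta),(\tilde\eta,\tilde N,\tilde\zeta)]=\bigl([\eta,\tilde\eta],\ \tilde NN-N\tilde N,\ \tilde N\zeta-N\tilde\zeta\bigr).
\end{equation}
We give $C(\Theta,\mathfrak a)$ the supremum norm and the pointwise bracket. It contains
\[
X_m=(He_m,L_m,0),\qquad m=1,\dots,6 .
\]
An \emph{input} in a subspace $\sE\subset C(\Theta,\mathfrak a)$ is a finite sum $w(t)=\sum_l w_l(t)W_l$ with $w_l\in L^1(I)$ and $W_l\in\sE$. An input $w=(\eta,N,\zeta)$ and a datum determine a solution $(g^w,\mu^w)$ of
\begin{equation}\label{ext}
\dot g=g\,(H\mu+\eta),\qquad \dot\mu=K(\mu)+N\mu+\zeta+d .
\end{equation}
The true controls correspond to the real span $\sE_0$ of $(0,0,e_1)$, $(0,0,e_2)$ and $(0,0,e_6)$.

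Since $K$ preserves the energy, the solutions of \eqref{ext} stay in a compact set that depends only on a bound for $\int_I\|w\|$. By Gronwall's lemma they depend continuously on $w$ in this norm, uniformly in the datum. We may therefore always assume that $w_l\in C_c^\infty(0,\tau)$.

\begin{defn}
A subspace $\sE\supset\sE_0$ is \textbf{reproducible} if, for every input $w$ in $\sE$ and every $\eps>0$, there is a smooth input $u$ in $\sE_0$ such that $\dist(g^u(t),g^w(t))<\eps$ for all $t\in I$ and all data.
\end{defn}

\begin{lemma}\label{lem:sat}
There exists a reproducible closed Lie subalgebra $\sE$ of $C(\Theta,\mathfrak a)$ such that, for all $f\in C(\Theta)$ and all $m$,
\begin{equation}\label{kin}
(0,0,fe_m)\in\sE\quad\Longrightarrow\quad fX_m\in\sE .
\end{equation}
\end{lemma}

\begin{proof}
An input involves finitely many elements, so the union of a chain of reproducible spaces is reproducible. By Zorn's lemma there is a maximal reproducible space $\sE$. It is closed, by continuous dependence on the input.

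Let $W_1,W_2\in\sE$ and $W_3=[W_1,W_2]$. Consider an input $w+sW_3$, where $w$ is a smooth input in $\sE$ and $s\in C_c^\infty(0,\tau)$. Put
\[
p=\frac{2s(t)}{n}\cos n^2t,\qquad q=\frac1n\sin n^2t,\qquad \rho=\int_0^t s(t')\cos(2n^2t')\,dt' .
\]
These functions vanish at $0$, are $O(1/n)$, and satisfy $p\dot q=s+\dot\rho$. Let $Z(t,\cdot)$ be the right-hand side of \eqref{ext} for the input $w$. Write the solution for the input $w+\dot pW_1+\dot qW_2$ as
\[
e^{pW_1}\circ e^{qW_2}\circ e^{\rho W_3}(y(t)).
\]
The pull-back of $W_2$ by the flow $e^{pW_1}$ is $W_2+pW_3+O(p^2)$, and $p^2\dot q=O(1/n)$. The three changes of variables thus give
\[
\dot y=Z(t,y)+sW_3(y)+O\bigl((1+|d(t)|)/n\bigr),
\]
uniformly for $y$ in a compact set and $\M\in\Theta$. The local Lipschitz constants of $Z$ do not depend on $d$. By Gronwall's lemma, these solutions converge to the solution for $w+sW_3$, uniformly in $t$ and in the datum. So $\sE+\R W_3$ is reproducible, and $W_3\in\sE$ by maximality.

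Finally, let $W=(0,0,fe_m)\in\sE$, and let $(g,\nu)$ be the solution for $w+sfX_m$, with $w$ and $s$ as above. Set $\mu=\nu+sfe_m$. By \eqref{quad} and $K(e_m)=0$ we have $K(\mu)=K(\nu)+sfL_m\nu$. Hence $(g,\mu)$ is the solution, with the same datum, for $w+\dot sW+s[w,W]$. This is an input in $\sE$, so maximality gives \eqref{kin}.
\end{proof}

Property \eqref{kin} is kinematic reduction along the decoupling field $fHe_m$ in the sense of \cite{BL}. The additional term $fL_m$ records what this motion does to the impulse that was already present.

\subsection{Pointwise and global computation of the new inputs}\label{S42}

Assume that no matrix in $\Theta$ has $M_1=M_2=M_3$, and set $c_i=a_i\beta_i$. Since $\beta_1+\beta_2+\beta_3=0$,
\begin{equation}\label{two}
\text{at each point of $\Theta$, at most one of $c_1,c_2,c_3$ vanishes.}
\end{equation}
The functions $\chi_i=c_i^2/(c_1^2+c_2^2+c_3^2)$ are thus continuous on $\Theta$, and their sum is $1$. From now on a matrix $N$ is identified with $(0,N,0)$.

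\begin{prop}\label{prop:alg}
Under this assumption, the algebra $\sE$ of Lemma~\ref{lem:sat} contains
\begin{enumerate}
\item the constants $(\eta,0,0)$ with $\eta\in\mathfrak{se}(3)$;
\item the constant block matrices $\diag(0,C)$ with $C\in\mathfrak{sl}_3(\R)$;
\item the matrices $a_iE_{4i}$ and $U_i=\chi_ia_i^{-1}E_{i4}$, for $i=1,2,3$.
\end{enumerate}
\end{prop}

\begin{proof}
\emph{Step 1: an algebra of multipliers.} Consider the closed spaces
\[
S_m=\{f\in C(\Theta)\mid(0,0,fe_m)\in\sE\}.
\]
We have $[(0,0,\tilde fe_n),fX_m]=(0,0,f\tilde fL_me_n)$. So \eqref{kin} and \eqref{L} give
\[
\alpha_iS_jS_k\subset S_i,\qquad \beta_iS_{\bar j}S_{\bar k}\subset S_i,\qquad a_iS_iS_{\bar j}\subset S_{\bar k},\qquad a_iS_iS_{\bar k}\subset S_{\bar j}.
\]
The constant $1$ lies in $S_1$, $S_2$ and $S_6$. Hence $a_1S_6\subset S_5$ and $a_1S_5\subset S_6$. The space $S_6$ is therefore stable under multiplication by $a_1^2$, and then by $a_1^{\pm1}$ by the Weierstrass theorem. This gives $S_5=S_6$. In the same way $S_6$ is stable under $a_2^{\pm1}$, and $S_4=S_6$.

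Let $\sA=\{f\in C(\Theta)\mid fS_6\subset S_6\}$. It is a closed unital algebra contained in $S_6$. By the Weierstrass theorem again, its nowhere vanishing elements are invertible in $\sA$. The inclusions above give $a_iS_i\subset\sA$, $\beta_i\sA\subset S_i$ and $\alpha_3\in S_3$. Therefore $\sA$ contains $a_1^{\pm1}$, $a_2^{\pm1}$, $c_1,c_2,c_3$, $\beta_1,\beta_2$ and $a_3\alpha_3$. As $\alpha_3=a_2-a_1$, it also contains
\[
\lambda_1=\alpha_2\alpha_3=a_1\alpha_3-a_3\alpha_3,\qquad \lambda_2=\alpha_3\alpha_1=a_3\alpha_3-a_2\alpha_3 .
\]
Define
\[
\sF=\{W\in\sE\mid fW\in\sE\text{ for all }f\in\sA\}.
\]
This is an $\sA$-module and an ideal of $\sE$. By \eqref{kin} it contains $X_{\bar i}$ and $\beta_iX_i$. Hence it contains
\begin{equation}\label{N}
[X_{\bar j},X_{\bar k}]=a_k\beta_jE_{jk}+a_j\beta_kE_{kj}+c_i(E_{\bar j\bar k}+E_{\bar k\bar j}).
\end{equation}

\emph{Step 2: the linear impulse.} Let $\sD$ be the set of block matrices $\diag(B,C)\in\sF$ such that $C$ is traceless and has entries in $\sA$. It is a Lie algebra and an $\sA$-module. Since $X_1,X_2\in\sE$, it is stable under the matrix commutators $\ad L_1$ and $\ad L_2$. Let $\sD_0$ be the ideal of $\sD$ defined by $B=0$.

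Fix $\M\in\Theta$. The values $C(\M)$ of the elements of $\sD$ form a subalgebra of $\mathfrak{sl}_3(\R)$. This subalgebra is normalized by $\mathfrak{so}(3)$, which is generated by the lower blocks of $L_1$ and $L_2$. It contains a nonzero symmetric matrix, by \eqref{two} and \eqref{N}. The traceless symmetric matrices form an irreducible $\mathfrak{so}(3)$-module that generates $\mathfrak{sl}_3(\R)$. So the subalgebra is $\mathfrak{sl}_3(\R)$, and the values of $\sD_0$ at $\M$ form an ideal of this simple algebra.

We claim that this ideal is not zero. For $i=1,2$, the upper block of $L_i$ has characteristic polynomial $x(x^2-\lambda_i)$. Its adjoint action on $3\times 3$ matrices is annihilated by
\[
p_i(x)=x(x^2-\lambda_i)(x^2-4\lambda_i).
\]
This follows by diagonalization if $\lambda_i\ne0$, and by continuity in $(\alpha_j,\alpha_k)$ otherwise. The coefficients of $p_i$ lie in $\sA$, so $p_i(\ad L_i)$ maps $\sD$ into $\sD_0$. On the lower block, $\ad L_i$ has the eigenvalues $a_i\sqrt{-1}$ and $2a_i\sqrt{-1}$. If the ideal were zero, both would be roots of $p_i$, which forces $\lambda_i=-a_i^2$. This cannot hold for both $i=1$ and $i=2$, because
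\[
(\lambda_1+a_1^2)+(\lambda_2+a_2^2)=2a_1a_2>0 .
\]

Thus $\sD_0$ spans $\mathfrak{sl}_3(\R)$ at every point of $\Theta$. By compactness, finitely many of its elements do so. Their coordinates are the columns of a matrix $Y$ with entries in $\sA$, which has $8$ rows and rank $8$ everywhere. The right inverse $Y^\top(YY^\top)^{-1}$ has entries in $\sA$. Hence all the constants in (2) belong to $\sF$.

\emph{Step 3: exchanges between $\Pi$ and $P$.} By \eqref{L}, $X_{\bar i}$ is the sum of $(b_ie_{\bar i},0,0)$ and four matrix terms. The bracket with $\diag(0,0,0,1,2,-3)\in\sF$ multiplies these five terms by five different constants. So each of them is in $\sF$. Further brackets with the matrices in (2) give
\begin{equation}\label{off}
(b_ie_{\bar i},0,0),\quad \beta_iE_{im},\quad a_iE_{mi}\ \in\sF\qquad(1\le i\le 3<m\le6).
\end{equation}
Multiplying $\beta_iE_{i4}$ by $c_i/(c_1^2+c_2^2+c_3^2)\in\sA$ gives $U_i$. This proves (3).

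\emph{Step 4: rigid motions.} Subtracting $c_i(E_{\bar j\bar k}-E_{\bar k\bar j})\in\sF$ from $\beta_iX_i$, we get
\[
(c_ie_i,N_i,0)\in\sF,\qquad N_i=\beta_i(\alpha_jE_{jk}+\alpha_kE_{kj}).
\]
By \eqref{off}, $\sF$ contains the commutator $c_j(E_{jj}-E_{\bar j\bar j})$ of $\beta_jE_{j\bar j}$ and $a_jE_{\bar jj}$. Two brackets with it turn $(c_ie_i,N_i,0)$ into $c_j^2N_i$. Likewise $c_k^2N_i\in\sF$. By \eqref{two}, $c_j^2+c_k^2$ is invertible in $\sA$. Hence $N_i\in\sF$, and so $(c_ie_i,0,0)\in\sF$.

A bracket now gives $(c_jc_ke_i,0,0)\in\sF$. Since $c_i^2+c_j^2c_k^2$ is invertible, $(e_i,0,0)\in\sF$ for $i=1,2,3$. Bracketing these with the first element in \eqref{off} gives $(b_ie_m,0,0)\in\sF$ for all $i\le3<m$. Taking differences, $(\beta_1e_m,0,0)$ and $(\beta_2e_m,0,0)$ are in $\sF$. Since $\beta_1^2+\beta_2^2$ is invertible, $(e_m,0,0)\in\sF$. This proves (1).
\end{proof}

\subsection{A criterion for uniform trackability}\label{S43}

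The next lemma gives finitely many changes of frame that cancel the velocity on average and, on average, create no energy. Put $K^0(\mu)=(\Pi\times\omega,0)$. Like $K$, this field preserves $|\mu|_H$.

\begin{lemma}\label{lem:echo}
Assume \eqref{two} and let $0<\vartheta<1$. There is a finite family of pairs $(\kappa,h)$ with the following properties. Each $\kappa\in\mathrm{SO}(3)\subset\SE$ is a rotation of angle at most $\vartheta$, independent of $\M$. Each $h$ is a product of three exponentials of matrices in $\sE$. For every $\M\in\Theta$ and $\mu\in\R^6$, the means over the family satisfy
\begin{equation}\label{means}
\operatorname{mean}\ \Ad_\kappa Hh\mu=0,\qquad \operatorname{mean}\ h^{-1}K(h\mu)=K^0(\mu).
\end{equation}
\end{lemma}

\begin{proof}
Let $\kappa_1,\dots,\kappa_6$ be the rotations of angles $\pm\vartheta$ about the coordinate axes. For each $i$, the vectors $(\kappa_l-\Id)e_i$ span $\R^3$. So there are linear forms $\ell_{il}$ on $\R^3$, independent of $\M$, such that
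\begin{equation}\label{ell}
\sum_l\ell_{il}(\omega)\,(\kappa_l-\Id)e_i=-3\sum_l(\kappa_l+\Id)\,\omega,\qquad i=1,2,3 .
\end{equation}
Define $V_{il}\mu=\ell_{il}(\omega)e_4$, where $\omega=(a_1\Pi_1,a_2\Pi_2,a_3\Pi_3)$. The matrices $V_{il}$ and $U_i$ have square zero, and they belong to $\sE$ by Proposition~\ref{prop:alg}. Let $D$ range over the four matrices that fix $\Pi$ and change an even number of signs in $P$. They are exponentials of elements of $\diag(0,\mathfrak{so}(3))\subset\sE$.

The family is indexed by $i$, $l$, $D$ and two signs $\sigma_1,\sigma_2$:
\[
h=D\,(\Id+\sigma_2U_i)(\Id+\sigma_1V_{il}),\qquad
\kappa=\begin{cases}\kappa_l&\text{if }\sigma_1=\sigma_2,\\ \Id&\text{otherwise.}\end{cases}
\]

The mean over $D$ of $D^{-1}K(D\,\cdot)$ is $K^0$. The field $K^0$ has no $P$-component, is affine in $\Pi_i$, and does not depend on $P$. Hence its pull-back by $\Id+\sigma_2U_i$ is $K^0$ plus a term odd in $\sigma_2$. Its pull-back by $\Id+\sigma_1V_{il}$ is $K^0-\sigma_1V_{il}K^0$. Averaging over $D$, $\sigma_2$ and $\sigma_1$, in this order, gives the second identity in \eqref{means}.

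The mean over $D$ of $Hh\mu$ has no linear velocity, and its angular velocity is
\[
\omega+\sigma_2\chi_i\bigl(P_1+\sigma_1\ell_{il}(\omega)\bigr)e_i .
\]
Applying $\kappa$ and averaging over the two signs gives
\[
\tfrac12(\kappa_l+\Id)\,\omega+\tfrac12\chi_i\,\ell_{il}(\omega)\,(\kappa_l-\Id)e_i .
\]
The sum over $i$ and $l$ is zero, by \eqref{ell} and $\chi_1+\chi_2+\chi_3=1$.
\end{proof}

\begin{thm}\label{thm:main}
Let $\Theta$ be a nonempty compact set of positive diagonal inertia matrices. System \eqref{sub}, with the three controls $u_1,u_2,u_3$, has the UCTP on $\Theta$ if and only if no matrix in $\Theta$ satisfies $M_1=M_2=M_3$. In that case the controls can be taken smooth.
\end{thm}

\begin{proof}
The condition is necessary by Proposition~\ref{prop:iso}. For the converse, we may assume that $\gamma$ is smooth and $\eps<1$. Put $\xi=\gamma^{-1}\dot\gamma$. Since $\sE$ is reproducible, it suffices to track $\gamma$ with tolerance $\eps/2$ by an input in $\sE$.

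Take the family of Lemma~\ref{lem:echo} for $\vartheta=\eps/4$. Join $(\Id,\Id)$ to each pair $(\kappa,h)$ by a Lipschitz path, as follows. The rotation moves about its axis, with angle at most $\vartheta$. If $h=e^{W_3}e^{W_2}e^{W_1}$, the matrix moves along $e^{sW_1}$, then $e^{sW_2}e^{W_1}$, then $e^{sW_3}e^{W_2}e^{W_1}$, with $s\in[0,1]$.

Divide $I$ into $n$ equal periods, and each period into equal slots, one for each pair. In each slot, run along the path during the first fraction $1/n$ of the time, stay at the pair, and run back during the last fraction $1/n$. This defines a Lipschitz curve $(\kappa_n(t),h_n(t))$. The matrices $h_n^{\pm1}$ are bounded independently of $n$ and $\M$. By construction and by Proposition~\ref{prop:alg}(1),
\[
w_n=\bigl(\Ad_{\kappa_n^{-1}}\xi+\kappa_n^{-1}\dot\kappa_n,\ \dot h_nh_n^{-1},\ 0\bigr)
\]
is an input in $\sE$. Write the corresponding solution as $g=x\gamma\kappa_n$, $\mu=h_n\nu$. Then $x(0)=\Id$, $\nu(0)=\mu_0$, and
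\[
\dot x=x\,\Ad_\gamma\bigl(G_n(t)\nu\bigr),\qquad \dot\nu=K^0(\nu)+Q_n(t,\nu)+h_n^{-1}d,
\]
where
\[
G_n=\Ad_{\kappa_n}Hh_n,\qquad Q_n(t,\nu)=h_n^{-1}K(h_n\nu)-K^0(\nu).
\]
The entries of $G_n$ and the coefficients of the quadratic map $Q_n$ are uniformly bounded. By \eqref{means}, their primitives in $t$ are $O(1/n)$, uniformly on $\Theta$.

Choose $\Lambda>0$, independent of $n$ and of the datum, which bounds both $|\mu_0|_H$ and $\int_I|h_n^{-1}d|_H$. As long as $|\nu|_H\le3\Lambda$, the total variation of $\nu$ is bounded independently of $n$ and of the datum. Integration by parts then gives $\int_0^tH\nu\cdot Q_n(t',\nu)\,dt'=O(1/n)$, and so
\[
|\nu(t)|_H^2\le\Lambda^2+6\Lambda^2+O(1/n).
\]
For large $n$, it follows that $|\nu|_H<3\Lambda$ on all of $I$.

A second integration by parts shows that the bounded function $\Ad_\gamma(G_n\nu)$ has a primitive of size $O(1/n)$. By \eqref{parts}, $x=\Id+O(1/n)$. Hence $\dist(g,\gamma)\le\vartheta+O(1/n)$ for all data, and this is less than $\eps/2$ for large $n$.
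\end{proof}

\begin{remark}
Assume \eqref{axi} and $M_3\ne M_1$. Then $\dot\Pi_3=d_3$ for every control. The theorem nevertheless keeps the attitude, including the roll angle, close to the target, although the spin is unknown and cannot be changed.
\end{remark}

\section{The cost of uniform tracking}\label{S5}

With six actuators and the initial velocity $\dot\gamma(0)$, a known vehicle follows a smooth curve exactly with a bounded force. We show that a ball of possible initial velocities changes this completely. In this section $\M$, $R>0$ and a smooth curve $\gamma$ are fixed, and $\xi=\gamma^{-1}\dot\gamma$. Constants may depend on them, but not on $\eps$.

Let $(g,\mu)$ be the \emph{nominal solution}, for which $\mu_0=0$ and $d=0$. If $(\tilde g,\mu+\delta)$ is another solution with the same force $F$, then by \eqref{quad}
\begin{equation}\label{delta}
\dot\delta=DK(\mu)\delta+K(\delta)+d .
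\end{equation}

\subsection{Lower bounds}

\begin{thm}\label{thm:lower}
There exist $c,\eps_0>0$ with the following property. Let $0<\eps<\eps_0$ and let $F\in L^1(I,\R^6)$ be any force. Assume that all solutions of \eqref{sub} with $d=0$, $g(0)=\gamma(0)$ and $|\mu_0|\le R$ stay within distance $\eps$ of $\gamma(t)$ for all $t\in I$. Then
\[
\|F\|_{L^1}\ge c\,\eps^{-5}.
\]
If $\M$ satisfies \eqref{axi}, then $\|F\|_{L^1}\ge c\,\eps^{-7}$.
\end{thm}

\begin{proof}
Write $g=\gamma e^{z}$ and $\tilde g=\gamma e^{\tilde z}$ with $z,\tilde z=O(\eps)$. We have $\dot z=\Psi(z)(H\mu-\Ad_{e^{-z}}\xi)$ for a smooth matrix function $\Psi$ with $\Psi(0)=\Id$. Therefore
\begin{equation}\label{z}
\dot z=H\mu+O(1+\eps|\mu|),\qquad \ddot z=O(1+|\mu|^2+|F|).
\end{equation}
The matrix $x=\gamma^{-1}\tilde gg^{-1}\gamma=e^{\tilde z}e^{-z}$ is $\Id+O(\eps)$, and
\[
\dot x=x\xi-\xi x+e^{\tilde z}(H\delta)e^{-z}=H\delta+O\bigl(\eps(1+|\delta|)\bigr).
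\]
So, for every interval $\mathcal J\subset I$,
\begin{equation}\label{mean}
\Bigl|\int_{\mathcal J}\delta\Bigr|\le C\eps\Bigl(1+\int_{\mathcal J}|\delta|\Bigr).
\end{equation}

\emph{Step 1: turning $\delta$ takes a long path.} Let $I'=[\tau/4,3\tau/4]$. We claim that
\begin{equation}\label{key}
\int_{I'}|\delta|\le C\eps+C\eps^2\int_{I'}|\mu| .
\end{equation}
Set $y=\delta-DK(\M z)\delta$, so that $|y-\delta|\le C\eps|\delta|$. By \eqref{delta} and \eqref{z}, the terms $DK(\mu)\delta$ cancel in $\dot y$. This leaves
\[
|\dot y|\le C\psi|y|,\qquad \psi=1+\eps|\mu|+|\delta| .
\]
By Gronwall's lemma there is a constant $\sigma\in(0,1)$ with the following property, for small $\eps$. On any interval $\mathcal J=[t_0,t_1]$ with $\int_{\mathcal J}\psi\le\sigma$, one has $|\delta(t)-\delta(t_0)|\le\frac12|\delta(t_0)|$. On such an interval, \eqref{mean} gives
\[
\int_{\mathcal J}|\delta|\le3\Bigl|\int_{\mathcal J}\delta\Bigr|\le C\eps .
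\]
We can cut $I'$ into at most $1+\sigma^{-1}\int_{I'}\psi$ such intervals. Summing, and absorbing the term $C\eps\int_{I'}|\delta|$ in the left-hand side, we obtain \eqref{key}.

\emph{Step 2: some $\delta$ is large.} Since $K$ is divergence free, the map $\mu_0\mapsto\delta(t)$ preserves volume. For each $t$, the inequality $|\delta(t)|\le R/2$ thus holds on at most a fraction $2^{-6}$ of the ball $|\mu_0|\le R$. By Fubini's theorem, some $\mu_0$ in this ball satisfies $\int_{I'}|\delta|\ge R\tau/5$. Then \eqref{key} gives
\[
\int_{I'}|\mu|\ge c\,\eps^{-2}.
\]

Under \eqref{axi}, take $\mu_0=Re_3$ instead. Since $K_3\equiv0$, we have $\delta_3\equiv R$. Now \eqref{mean} with $\mathcal J=I'$ forces $\int_{I'}|\delta|\ge c/\eps$, and \eqref{key} gives
\[
\int_{I'}|\mu|\ge c\,\eps^{-3}.
\]

\emph{Step 3: confining a fast motion.} By \eqref{z}, for small $\eps$,
\[
\frac{d^2}{dt^2}\frac{|z|^2}{2}=|\dot z|^2+z\cdot\ddot z\ \ge\ c|\mu|^2-C-C\eps|F| .
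\]
Multiply by a fixed nonnegative function in $C_c^\infty(0,\tau)$ that equals $1$ on $I'$, and integrate by parts twice. The left-hand side contributes $O(\eps^2)$. Hence
\[
\frac2\tau\Bigl(\int_{I'}|\mu|\Bigr)^2\le\int_{I'}|\mu|^2\le C+C\eps\|F\|_{L^1}.
\]
Both bounds now follow from Step 2.
\end{proof}

\subsection{Example}

The exponent $5$ cannot be increased, even if only the three actuators of \cite{BS15} are allowed.

\begin{thm}\label{thm:upper}
Let $\M$ be an inertia matrix such that $\M^{-1}$ is sufficiently close to $H_*=\diag(1,3,1,2,2,1)$, and let $\Theta=\{\M\}$. For every smooth $\gamma$ and every $R>0$ there is a constant $C$ such that, for all small $\eps$, some control with
\[
\|u\|_{L^\infty}\le C\eps^{-5}
\]
tracks $\gamma$ uniformly, with tolerance $\eps$ and for data of size $R$.
\end{thm}

\begin{proof}
We build the nominal solution from manoeuvres that start and end at rest. The \emph{propagator} of a manoeuvre is the fundamental matrix of $\dot\delta=DK(\mu)\delta$ along it. All the manoeuvres below use controls of size $O(\eps^{-5})$.

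\emph{Step 1: two closed loops.} Let $i\in\{1,2\}$, $n_1=e_5$ and $n_2=-e_4$. Consider planar motions in which the body turns by an angle $\theta$ about its $i$-th axis and
\[
\mu=J_i\dot\theta\,e_i+P_\perp n_i+P_3e_6 .
\]
The only constraint imposed by \eqref{sub} is $\dot P_\perp=\dot\theta P_3$. The other nontrivial equations determine $u_i$ and $u_3$. In the initial frame, the velocity of the centre has components
\begin{equation}\label{plane}
b_{3-i}P_\perp\cos\theta-b_3P_3\sin\theta,\qquad b_{3-i}P_\perp\sin\theta+b_3P_3\cos\theta
\end{equation}
along $n_i$ and $e_6$ respectively.

Fix a nonzero $\phi\in C_c^\infty(0,1)$. We seek $p\in C_c^\infty(0,1)$ such that, with $q(s)=\int_0^sp\phi'$,
\begin{equation}\label{p}
\int_0^1p\phi'=0,\qquad \int_0^1p\phi=\pm\frac12,\qquad \int_0^1\Bigl(b_{3-i}\,q\cos\eps\phi-b_3\,p\,\frac{\sin\eps\phi}{\eps}\Bigr)=0 .
\end{equation}
These conditions are linear in $p$. As $\eps\to0$, the three functionals converge to integration against $\phi'$, $\phi$ and $b_{3-i}(1-s)\phi'-b_3\phi$. These three functions are linearly independent. Indeed, a nontrivial equation $(k_0+k_1s)\phi'=k_2\phi$ has no nonzero solution in $C_c^\infty(0,1)$. So, for small $\eps$, system \eqref{p} has a solution that stays bounded in a fixed three-dimensional space.

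Extend $\phi$ and $p$ to $[0,2]$ by $\phi(s+1)=-\phi(s)$ and $p(s+1)=-p(s)$. Then $q(s+1)=q(s)$. With $s=t/\eps^3$, put
\[
\theta=\eps\phi(s),\qquad P_3=\eps^{-2}p(s),\qquad P_\perp=\eps^{-1}q(s).
\]
This manoeuvre lasts $2\eps^3$, has amplitude $O(\eps)$, and uses controls of size $O(\eps^{-5})$. It is exactly closed. Indeed, the first expression in \eqref{plane} has zero integral by \eqref{p}, and the second changes sign under $s\mapsto s+1$.

The propagator $h$ satisfies
\[
\frac{dh}{ds}=\bigl(\eps J_i\phi'L_i+\eps pL_6+\eps^2q\,DK(n_i)\bigr)h .
\]
Let $\varrho_i=b_3/b_{3-i}$. Over $[0,2]$ we have $\int\phi'=\int p=0$, $\int p\phi=\pm1$ and $\int q=\pm\varrho_i+O(\eps^2)$. Expanding to second order, we find
\[
h(2)=\Id\pm\eps^2B_i+O(\eps^3),\qquad B_i=J_i(L_6L_i-L_iL_6)+\varrho_i\,DK(n_i).
\]
By \eqref{L},
\begin{align*}
B_1&=\beta_1(1+\varrho_1)E_{16}+a_1(1-\varrho_1)E_{61}+(\varrho_1\beta_3-J_1\alpha_3\beta_2)E_{34}+(\varrho_1a_3-J_1a_2\alpha_2)E_{43},\\
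B_2&=-\beta_2(1+\varrho_2)E_{26}+a_2(1-\varrho_2)E_{62}-(\varrho_2\beta_3+J_2\alpha_3\beta_1)E_{35}+(\varrho_2a_3+J_2a_1\alpha_1)E_{53}.
\end{align*}

\emph{Step 2: two reversals.} At $H_*$ these matrices are
\[
B_1=-\tfrac32E_{16}+\tfrac12E_{61}-2E_{34}+\tfrac12E_{43},\qquad
B_2=-\tfrac32E_{26}+\tfrac32E_{62}+\tfrac23E_{35}-\tfrac16E_{53}.
\]
In each of the four coordinate planes involved, the two entries have opposite signs. Put $\Omega_{mn}=E_{mn}-E_{nm}$. For $H$ near $H_*$, rescaling the coordinates $1,2,4,5$ by nonzero factors brings the matrices to the form
\[
B_1=x_1\Omega_{16}+y_1\Omega_{43},\qquad B_2=x_2\Omega_{26}+y_2\Omega_{53},\qquad x_i,y_i>0 .
\]
Moreover $x_1\ne y_1$, since $x_1^2=3/4$ and $y_1^2=1$ at $H_*$. Now
\[
(\ad B_1)^2B_2=-x_1^2x_2\Omega_{26}-y_1^2y_2\Omega_{53}.
\]
So the Lie algebra generated by $B_1$ and $B_2$ contains $\Omega_{26}$ and $\Omega_{53}$. Bracketing $B_1$ twice with each of them gives $\Omega_{16}$ and $\Omega_{43}$. Consequently the matrices
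\begin{align*}
D_1&=e^{\pi(\Omega_{16}+\Omega_{43})}=\diag(-1,1,-1,-1,1,-1),\\
D_2&=e^{\pi(\Omega_{26}+\Omega_{53})}=\diag(1,-1,-1,1,-1,-1)
\end{align*}
are finite products of factors $e^{sB_1}$ and $e^{sB_2}$ with $s\in\R$. They are unaffected by the rescaling, they preserve $|\cdot|_H$, and
\begin{equation}\label{sum}
\Id+D_1+D_2+D_1D_2=0 .
\end{equation}
Replace each factor $e^{sB_i}$ by $\lfloor|s|\eps^{-2}\rfloor$ loops from Step 1, with the sign of $s$. For $i=1,2$ this gives a closed manoeuvre, the \emph{reversal of type $i$}, of duration and amplitude $O(\eps)$. Its propagator $\Phi_i(t)$ and the inverse $\Phi_i(t)^{-1}$ are bounded uniformly in $\eps$, and the final value is $D_i+O(\eps)$. We extend $\Phi_i$ as a constant after the end of the manoeuvre.

\emph{Step 3: advancing along $\gamma$.} The vectors $e_1,e_2,e_6$ and their brackets of length two span $\mathfrak{se}(3)$. By the commutator construction in the ball-box theorem \cite[Chapter 2]{Mont}, every element within distance $\eps^2$ of the identity is a product of a fixed number of factors $\exp(t_le_{m_l})$, with $m_l\in\{1,2,6\}$ and $t_l=O(\eps)$. Expanding the product shows that $\sum_lt_le_{m_l}=O(\eps^2)$.

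Since $K(e_m)=0$, each factor can be performed by one actuator, from rest to rest, in time $\eps^3$. Its propagator is $\exp DK(t_l\M e_{m_l})$. The propagator of the whole product is therefore $\Id+O(\eps^2)$. If $\eps\le T\le1$, then $O(T\eps^{-2})$ such steps lead from $\gamma(t)$ to $\gamma(t+T)$. They take time $O(\eps T)$, and their propagator is $\Id+O(T)$ throughout.

\emph{Step 4: the control.} Extend $\gamma$ smoothly beyond $\tau$. Let $T=\eps/\vartheta$, where $\vartheta$ is a small constant fixed below. In each slot $[lT,(l+1)T]$, perform a reversal, advance from $\gamma(lT)$ to $\gamma((l+1)T)$, and then rest. The active part lasts $O(\eps)$, so it fits in the slot when $\vartheta$ is small. The nominal configuration stays within $O(T)$ of $\gamma$. The types of the reversals repeat the cycle
\[
1,2,1,2,2,1,2,1,
\]
an Eulerian cycle as in \cite{VK}. Let $\Gamma_l$ be the product of the matrices $D_i$ for the slots that precede slot $l$ in its cycle. On the four slots of either type, $\Gamma_l$ takes each of the values $\Id,D_1,D_2,D_1D_2$ exactly once.

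We first bound $\delta$. Suppose that $|\delta|\le\Lambda$ up to some time. Use variation of constants in \eqref{delta} on the active part of a slot, and the fact that $K$ preserves the energy on the remaining part, where $\mu=0$. This gives
\[
|\delta((l+1)T)|_H\le(1+CT)\,|\delta(lT)|_H+C\eps\Lambda^2+C\int_{lT}^{(l+1)T}|d| .
\]
The same bound holds inside the slot, with $C$ in place of $1+CT$. There are $O(1/T)$ slots, so
\[
|\delta|\le C_1(R+\vartheta\Lambda^2),
\]
with $C_1\ge1$ independent of $\vartheta$, $\Lambda$ and $\eps$. Choose $\Lambda=3C_1R$, and then $\vartheta$ so small that $\vartheta\Lambda^2\le R$. By continuity, $|\delta|<\Lambda$ on all of $I$.

Now consider a cycle starting at time $t_0$, and let $\Delta$ be the integral of $|d|$ over it. In a slot $l$ of type $i$,
\[
\delta(t)=\Phi_i(t-lT)\,\Gamma_l\,\delta(t_0)+O(T+\Delta).
\]
By \eqref{sum}, the integral of $\delta$ over the cycle is $O(T^2+T\Delta)$. An incomplete cycle contributes $O(T)$. Summing, we get $\int_0^t\delta=O(T)$ for all $t\in I$.

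Finally, $x=\tilde gg^{-1}$ satisfies $x(0)=\Id$ and $\dot x=x\Ad_g(H\delta)$. We have $\Ad_g=\Ad_\gamma+O(T)$, so an integration by parts shows that $\Ad_g(H\delta)$ has a primitive of size $O(T)$. By \eqref{parts}, $x=\Id+O(T)$. Thus $\dist(\tilde g,\gamma)=O(T)=O(\eps)$ for all data of size $R$. Replacing $\eps$ by a small constant multiple of $\eps$ completes the proof.
\end{proof}

For these vehicles, Theorems~\ref{thm:lower} and~\ref{thm:upper} show that the least norm of a uniformly tracking control has order exactly $\eps^{-5}$, in every $L^p$ with $1\le p\le\infty$. We do not know whether the exponent $7$ is attained under \eqref{axi}. We also give no upper bound on the cost when $\Theta$ has more than one element.

\begin{thebibliography}{99}

\bibitem{BL} F.~Bullo, A.~D. Lewis, Geometric control of mechanical systems, Texts in Applied Mathematics 49, Springer, New York, 2005.

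\bibitem{BS10} M.~Barbero-Li\~n\'an, M.~Sigalotti, High-order sufficient conditions for configuration tracking of affine connection control systems, Systems Control Lett. 59 (2010) 491--503.

\bibitem{BS15} M.~Barbero-Li\~n\'an, M.~Sigalotti, New high order sufficient conditions for configuration tracking, arXiv:1501.04026 (2015).

\bibitem{CS} T.~Chambrion, M.~Sigalotti, Tracking control for an ellipsoidal submarine driven by Kirchhoff's laws, IEEE Trans. Automat. Control 53 (2008) 339--349.

\bibitem{LK} J.-S. Li, N.~Khaneja, Ensemble control of Bloch equations, IEEE Trans. Automat. Control 54 (2009) 528--536.

\bibitem{BCR} K.~Beauchard, J.-M. Coron, P.~Rouchon, Controllability issues for continuous-spectrum systems and ensemble controllability of Bloch equations, Comm. Math. Phys. 296 (2010) 525--557.

\bibitem{BB} A.~Becker, T.~Bretl, Approximate steering of a unicycle under bounded model perturbation using ensemble control, IEEE Trans. Robotics 28 (2012) 580--591.

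\bibitem{ABS} A.~Agrachev, Yu.~Baryshnikov, A.~Sarychev, Ensemble controllability by Lie algebraic methods, ESAIM Control Optim. Calc. Var. 22 (2016) 921--938.

\bibitem{KPS} B.~Kazandjian, E.~Pozzoli, M.~Sigalotti, Orbits and attainable Hamiltonian diffeomorphisms of mechanical Liouville equations, arXiv:2509.24960 (2025).

\bibitem{JK} V.~Jurdjevic, I.~Kupka, Polynomial control systems, Math. Ann. 272 (1985) 361--368.

\bibitem{SL} H.~J. Sussmann, W.~Liu, Limits of highly oscillatory controls and the approximation of general paths by admissible trajectories, in: Proc. 30th IEEE Conference on Decision and Control, Brighton, 1991.

\bibitem{Hahn} E.~L. Hahn, Spin echoes, Phys. Rev. 80 (1950) 580--594.

\bibitem{VKL} L.~Viola, E.~Knill, S.~Lloyd, Dynamical decoupling of open quantum systems, Phys. Rev. Lett. 82 (1999) 2417--2421.

\bibitem{VK} L.~Viola, E.~Knill, Robust dynamical decoupling of quantum systems with bounded controls, Phys. Rev. Lett. 90 (2003) 037901.

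\bibitem{Mont} R.~Montgomery, A tour of subriemannian geometries, their geodesics and applications, Mathematical Surveys and Monographs 91, Amer. Math. Soc., Providence, 2002.

\end{thebibliography}

\end{document}
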